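## MONOTONICITY IN THE OPTIMAL REGULARIZATION OF PERIODIC DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short, self-contained proof of the theorem of Davies and Anderssen on the Tikhonov parameter which minimizes the expected signal error in periodic deconvolution. The setting is theirs: equally spaced samples, white noise, algebraically decaying kernel coefficients, and strongly regular, non-constant data. Monotonicity traps the minimizer between those of two comparison problems, so no stationarity equation has to be solved. Their bounds for the parameter are recovered, after two necessary corrections to the statement, and their bounds for the minimum error are replaced by best possible ones. Their companion theorem for weakly regular data is also strengthened.

### 1. Introduction

A practical rule for choosing a regularization parameter is usually judged against an ideal one, namely the value $\tilde\lambda_0$ which minimizes the expected error in the fitted signal. To say that a rule oversmooths, undersmooths or is asymptotically optimal, one must first know how $\tilde\lambda_0$ behaves as the number $N$ of observations grows.

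For periodic deconvolution this is the subject of Theorem 3.1 of Davies and Anderssen [4], the benchmark for the practical rules studied in that paper. It estimates $\tilde\lambda_0$ and the minimum error for strongly regular data, when the Fourier coefficients of the kernel are known only to lie, in modulus, between two multiples of a power. Our purpose is to prove it by a simpler route. We also treat Theorem 3.2 of [4], on weakly regular data, but do not revisit the practical rules.

### 1.1 Earlier work

Wahba [9] found the dependence of the optimal parameter on sample size, noise and smoothness for periodic smoothing splines. Related analyses were given for first-kind equations by Wahba [10], for spline smoothing by Craven and Wahba [2], and for Fourier differentiation by Davies and Anderssen [3]. Lukas [6] proved the asymptotic optimality of generalized cross-validation for general linear operator equations. For more recent work on ideal spline parameters, by way of estimating equations, see Serra and Krivobokova [7]. We know of no later proof of the explicit bounds in [4].

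The proof sketched in [4] sets the derivative of the expected error equal to zero. Four auxiliary functions of $\lambda$, supplied by the mean-value theorem, reduce the sums in this equation to two families of moments. The asymptotics of the moments are imported from Lemmas 3.1 and 3.2 of [3]. They require a growth condition on the unknown $\lambda$, which is assumed and afterwards checked for the root obtained. A further argument would be needed to exclude a minimizer outside that regime.

### 1.2 Comparing minimizers

We use instead the following observation: *adding a non-decreasing function to an objective cannot move its largest minimizer to the right*. For every $N$, this places $\tilde\lambda_0$ between the minimizers of two objectives whose variance term comes from an exact power law. After rescaling, each of these objectives tends to a function of the form

$$bt^2+4\nu d\,t^{-1/(2\nu)},\tag{1.1}$$

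which is minimized by hand.

The stationarity equation, the moment families and the mean-value functions all disappear. The only limits needed are those of the bias and the variance themselves, at prescribed values of $\lambda$. The conclusion applies to every global minimizer.

The ingredients are not new. The observation above is the simplest case of monotone comparative statics (Topkis [8]). Passing to the limit in a rescaled objective, rather than in its derivative, is a standard statistical device, advocated for convex objectives by Hjort and Pollard [5]. The estimates of bias and variance are of the kind used in [9] and [3]. Our contribution is to combine them so that they yield the constants of [4]. Everything required is proved in the appendix.

### 2. The model problem

The equation to be solved for $f$ is

$$\int_0^1k(x-y)f(y)\,dy=g(x).\tag{2.1}$$

Write $\omega_q=2\pi q$ and $\hat g_q=\int_0^1g(x)e^{-i\omega_qx}\,dx$, and similarly for $k$. As in [4], we suppose that

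- (a) $f$, $g$ and $k$ are real, square integrable and of period 1, and no $\hat k_q$ vanishes;
- (b) $N$ is even, and we observe $y_n=g(x_n)+\varepsilon_n$ at $x_n=n/N$, $0\le n<N$;
- (c) the errors $\varepsilon_n$ are uncorrelated, with mean zero and common variance $\sigma^2$.

We take $\sigma>0$ and $g$ non-constant, as is implicit in [4]. Both are fixed as $N\to\infty$.

A sum without limits runs over $I_N=\{q\in\mathbb Z:-N/2<q\le N/2\}$. Put

$$\hat y_{N,q}=\frac1N\sum_{n=0}^{N-1}y_ne^{-i\omega_qx_n},$$

and define $\hat g_{N,q}$ in the same way from the values $g(x_n)$. Tikhonov regularization of fixed order $p\ge0$ produces the fitted signal

$$g_{N;\lambda}(x_n)=\sum Z_q\,\hat y_{N,q}\,e^{i\omega_qx_n},\qquad Z_q=\frac1{1+\lambda a_q},\tag{2.2}$$

where $a_0=0$ and $a_q=|\omega_q|^{2p}/|\hat k_q|^2$ for $q\ne0$. This is the estimator (2.22)–(2.24) of [4]. Its signal error is

$$S(\lambda)=\frac1N\sum_{n=0}^{N-1}\,[g_{N;\lambda}(x_n)-g(x_n)]^2=\sum|Z_q\hat y_{N,q}-\hat g_{N,q}|^2,$$

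by the discrete Parseval identity. Since $\hat y_{N,q}$ has mean $\hat g_{N,q}$ and variance $\sigma^2/N$,

$$ES(\lambda)=B(\lambda)+V(\lambda),\qquad B(\lambda)=\sum(1-Z_q)^2|\hat g_{N,q}|^2,\qquad V(\lambda)=\frac{\sigma^2}N\sum Z_q^2.\tag{2.3}$$

The squared bias $B$ is non-decreasing and the variance $V$ is non-increasing. Both extend continuously to the compact interval $[0,\infty]$, over which all minima will be taken. We let $\tilde\lambda_0$ denote any minimizer of $ES$.

### 3. The optimal parameter under strong and weak regularity

We keep the names given to the hypotheses in [4].

AXIOM A. *For some $m\ge1$ and $0<c\le C<\infty$,*

$$|\hat k_q|=c_q^{-1}|\omega_q|^{-m},\qquad c\le c_q\le C\qquad(q\ne0).$$

Put $\nu=m+p\ge1$, so that $a_q=c_q^2|\omega_q|^{2\nu}$ for $q\neq0$, and let

$$\rho=\frac Cc,\qquad \kappa_\nu=\frac1\pi\int_0^\infty\frac{dx}{(1+x^{2\nu})^2},\qquad G_r=\sum_{q\in\mathbb Z}|\omega_q|^{2r}|\hat g_q|^2.$$

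AXIOM B (*strong regularity*). $G_{2\nu}<\infty$.

AXIOM C (*weak regularity*). $G_\nu<\infty$.

Under Axiom B we write

$$G=G_{2\nu},\qquad \delta=\left[\frac{\kappa_\nu}{4\nu}\cdot\frac{\sigma^2}{GN}\right]^{2\nu/(4\nu+1)},\qquad b=\frac1G\sum_{q\in\mathbb Z}a_q^2|\hat g_q|^2\in[c^4,C^4].\tag{3.1}$$

**THEOREM 3.1** *Under Axioms A and B, every minimizer of $ES$ satisfies*

$$\tilde\lambda_0=\theta_0\,\delta\,[1+o(1)],\qquad ES(\tilde\lambda_0)=\phi_0\,G\delta^2\,[1+o(1)]\qquad\text{as }N\to\infty,\tag{3.2}$$

*where $\theta_0$ and $\phi_0$, which may vary with $N$, obey*

$$\rho^{-4\nu/(4\nu+1)}C^{-2}\le\theta_0\le\rho^{4\nu/(4\nu+1)}c^{-2},\tag{3.3}$$

$$(4\nu+1)\rho^{-4/(4\nu+1)}\le\phi_0\le(4\nu+1)\rho^{4/(4\nu+1)}.\tag{3.4}$$

In particular $0<\tilde\lambda_0<\infty$ for large $N$. The scale of the error is

$$G\delta^2=\left[\frac{\kappa_\nu}{4\nu}\cdot\frac{\sigma^2}N\right]^{4\nu/(4\nu+1)}G^{1/(4\nu+1)},$$

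as in (3.13) of [4]. The bounds given there for $\phi_0$ are

$$4\nu R^{-1}+R^{-4\nu}\le\phi_0\le4\nu R+R^{4\nu},\qquad R^\nu=\rho^{(6\nu+1)/(4\nu+1)}.$$

They follow from (3.4), because $R^{4\nu}\ge R\ge\rho^{4/(4\nu+1)}$.

**THEOREM 3.2** *Under Axioms A and C, every minimizer of $ES$ satisfies*

$$N^{2\nu/(2\nu+1)}\,\tilde\lambda_0\to\infty,\qquad N^{2\nu/(2\nu+1)}\,ES(\tilde\lambda_0)\to0\qquad\text{as }N\to\infty.\tag{3.5}$$

Theorem 3.2 of [4] bounds the first quantity below, and the second above, by positive constants as $N\to\infty$. Both bounds follow from (3.5), which also shows that no fixed $g$ attains their rates. Such gains for a fixed function are familiar in nonparametric estimation; see Brown, Low and Zhao [1].

### 4. The constants under strong regularity

#### 4.1 Asymptotically exact power laws

When the $c_q$ converge, the constants can be identified.

**THEOREM 4.1** *Under Axioms A and B, if $c_q\to\gamma$ as $q\to\infty$, then (3.2) holds with*

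$$\theta_0=(\gamma^2b^{2\nu})^{-1/(4\nu+1)},\qquad\phi_0=(4\nu+1)(b/\gamma^4)^{1/(4\nu+1)}.\tag{4.1}$$

Take $g(x)=\cos2\pi x$, so that $b=c_1^4$. The choices $(c_1,\gamma)=(c,C)$ and $(C,c)$ attain the two ends of (3.4), which is therefore best possible. We make no such claim for (3.3).

The same $g$ shows why $\theta_0$ and $\phi_0$ must in general be allowed to vary with $N$, as they do in [4] through its formula (A13). For a given $N$, only the $c_q$ with $|q|\le N/2$ enter the problem. Suppose that $c<C$, and let $c_q$ equal $c$ and $C$ alternately on successive blocks. If each block is long enough, then $\tilde\lambda_0/\delta$ and $ES(\tilde\lambda_0)/(G\delta^2)$ approach in turn the values (4.1) for $\gamma=c$ and for $\gamma=C$.

#### 4.2 Two corrections to the original statement

First, in our copy of [4], the upper bound in (3.11) has $C^{-2}$ where (3.3) has $c^{-2}$. This is a misprint, since formulae (A7), (A8) and (A13) of that paper yield $c^{-2}$. The other version is false: Axiom A permits $c_q\equiv c<C$, and then (4.1) gives $\theta_0=c^{-2}>\rho^{4\nu/(4\nu+1)}C^{-2}$.

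Second, although Axioms B and C are expressed by series, the estimates in [4] have in place of $G_r$ the integral

$$\frac1\pi\int_0^\infty\omega^{2r}\left|\int_0^1g(x)e^{-i\omega x}\,dx\right|^2d\omega.\tag{4.2}$$

If $r$ is an integer and (4.2) converges, the extension of $g|_{[0,1]}$ by zero lies in $H^r(\mathbb R)$. The identities of Plancherel and Parseval then show that both (4.2) and $G_r$ equal $\int_0^1|g^{(r)}|^2$, so nothing changes.

In general the series must be used. The integral can diverge under Axiom B, as it does for $\cos2\pi x$. Moreover, when $\rho=1$, Theorem 3.1 gives $\tilde\lambda_0\sim c^{-2}\delta$, and this becomes false if $G$ is replaced by any other number.

### Appendix: Proofs

Axiom A is assumed throughout. Let

$$\psi(x)=(1+x)^{-2},\qquad U(\lambda)=\frac{\sigma^2}N\sum\psi(\lambda|\omega_q|^{2\nu}),$$

so that $U$ is the variance when every $c_q$ is 1. Since $\psi$ decreases,

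$$U(C^2\lambda)\le V(\lambda)\le U(c^2\lambda).\tag{A1}$$

This compares minimum values. The first lemma compares minimizers.

**LEMMA A.1** *Let $\lambda_-$ be the smallest minimizer of $F_-(\lambda)=B(\lambda)+\rho^{-2}U(C^2\lambda)$, and $\lambda_+$ the largest minimizer of $F_+(\lambda)=B(\lambda)+\rho^2U(c^2\lambda)$. Then $\lambda_-\le\tilde\lambda_0\le\lambda_+$ for every $N$.*

PROOF. For $1\le s\le\rho^2$, the function $\psi(sx)-\rho^2\psi(x)$ is non-decreasing in $x\ge0$, because $s(1+sx)^{-3}\le\rho^2(1+x)^{-3}$. Apply this to each $q\ne0$ and sum.

With $x=\lambda c^2|\omega_q|^{2\nu}$ and $s=c_q^2/c^2$, it shows that $ES-F_+$ is non-decreasing. Hence, for $\lambda>\lambda_+$,

$$ES(\lambda)-ES(\lambda_+)\ge F_+(\lambda)-F_+(\lambda_+)>0.$$

With $x=\lambda a_q$ and $s=C^2/c_q^2$, it shows that $ES-F_-$ is non-increasing. Hence, in the same way, $ES(\lambda)>ES(\lambda_-)$ for $\lambda<\lambda_-$. ∎

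**LEMMA A.2** *Let $\lambda\to0$ and $N\lambda^{1/(2\nu)}\to\infty$. Then $U(\lambda)\sim\kappa_\nu\sigma^2N^{-1}\lambda^{-1/(2\nu)}$. Also $B(\lambda)\sim bG\lambda^2$ under Axiom B, and $B(\lambda)=o(\lambda)$ under Axiom C.*

PROOF. Put $h=\lambda^{1/(2\nu)}$. Then $2\pi h\sum\psi(|h\omega_q|^{2\nu})$ is a Riemann sum, of step $2\pi h$, for the integral of $\psi(|x|^{2\nu})$ over $|x|\le\pi Nh$. The integrand is bounded and monotone on each half-line, so the error is $O(h)$. The integral tends to $2\pi\kappa_\nu$, which proves the first claim.

For the bias, let $r=2\nu$ under Axiom B and $r=\nu$ under Axiom C. As $r\ge1$, the Fourier series of $g$ converges absolutely, and so $\hat g_{N,q}=\sum_{j\in\mathbb Z}\hat g_{q+jN}$. For $q\in I_N$ and $j\ne0$ we have $|q+jN|\ge(2|j|-1)|q|$. Since $\sum_{j\ne0}(2|j|-1)^{-2r}\le\pi^2/4$, the Cauchy–Schwarz inequality gives

$$\sum|\omega_q|^{2r}|\hat g_{N,q}-\hat g_q|^2\le\frac{\pi^2}4\sum_{l\notin I_N}|\omega_l|^{2r}|\hat g_l|^2\to0.\tag{A2}$$

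Now write

$$\lambda^{-r/\nu}B(\lambda)=\sum\mu_q^2|\hat g_{N,q}|^2,\qquad\mu_q=\lambda^{-r/(2\nu)}\frac{\lambda a_q}{1+\lambda a_q}\le C^{r/\nu}|\omega_q|^r,$$

where the bound comes from $x/(1+x)\le\min(x,\sqrt x)$. By (A2) and the triangle inequality in $\ell^2$, replacing $\hat g_{N,q}$ by $\hat g_q$ changes the square root of this sum by $o(1)$. For fixed $q$, the multiplier $\mu_q$ tends to $a_q$ if $r=2\nu$, and to $0$ if $r=\nu$. Dominated convergence gives the limits $bG$ and $0$ respectively. ∎

Under Axiom B, the lemma applies to $\lambda=t\delta$ for each fixed $t>0$, since $\delta^{1/(2\nu)}$ is a constant multiple of $N^{-1/(4\nu+1)}$. By the definition of $\delta$,

$$\frac{B(t\delta)}{G\delta^2}\to bt^2,\qquad\frac{U(t\delta)}{G\delta^2}\to4\nu t^{-1/(2\nu)}.\tag{A3}$$

**LEMMA A.3** *Assume Axiom B. Let $Q=Q_N$ be continuous, non-negative and non-increasing on $[0,\infty]$. Suppose that, for some $d>0$, we have $Q(t\delta)/(G\delta^2)\to4\nu d\,t^{-1/(2\nu)}$ for each $0<t<\infty$. Then any minimizers $\lambda_Q$ of $B+Q$ satisfy*

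$$\frac{\lambda_Q}\delta\to\left(\frac db\right)^{2\nu/(4\nu+1)},\qquad\frac{\min(B+Q)}{G\delta^2}\to(4\nu+1)(bd^{4\nu})^{1/(4\nu+1)}.\tag{A4}$$

PROOF. The functions $H_N(t)=(B+Q)(t\delta)/(G\delta^2)$ tend pointwise to $H(t)=bt^2+4\nu d\,t^{-1/(2\nu)}$. The right-hand sides in (A4) are the unique minimizer $\tau$ of $H$ and the value $H(\tau)$.

Choose $0<u<\tau<v<\infty$ so that $4\nu d\,u^{-1/(2\nu)}$ and $bv^2$ both exceed $H(\tau)$. For large $N$, the term $Q$ alone then makes $H_N>H_N(\tau)$ on $[0,u]$, and the term $B$ alone does so on $[v,\infty]$. Thus $\lambda_Q/\delta\in[u,v]$.

Monotone functions which converge pointwise to a continuous limit converge uniformly on compact intervals, as one sees by enclosing each point between neighbours in a fine finite grid. Applied to each term, this gives $H_N\to H$ uniformly on $[u,v]$. Hence the minima converge, and every limit point of $\lambda_Q/\delta$ minimizes $H$ and so equals $\tau$. ∎

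**PROOF OF THEOREM 3.1.** By (A3), Lemma A.3 applies to $Q(\lambda)=wU(\gamma^2\lambda)$, for any constants $w,\gamma>0$, with $d=w\gamma^{-1/\nu}$. Recall that $c^4\le b\le C^4$. The choices $(w,\gamma)=(\rho^{-2},C)$ and $(\rho^2,c)$ give

$$\lim\frac{\lambda_-}\delta\ge\left(\rho^{-2}C^{-4-1/\nu}\right)^{2\nu/(4\nu+1)}=\rho^{-4\nu/(4\nu+1)}C^{-2},$$

$$\lim\frac{\lambda_+}\delta\le\left(\rho^2c^{-4-1/\nu}\right)^{2\nu/(4\nu+1)}=\rho^{4\nu/(4\nu+1)}c^{-2}.$$

By Lemma A.1, the lower and upper limits of $\tilde\lambda_0/\delta$ lie in the interval (3.3).

The choices $(w,\gamma)=(1,C)$ and $(1,c)$, together with (A1), place the lower and upper limits of $ES(\tilde\lambda_0)/(G\delta^2)$ between

$$(4\nu+1)(b/C^4)^{1/(4\nu+1)}\quad\text{and}\quad(4\nu+1)(b/c^4)^{1/(4\nu+1)},$$

and hence in the interval (3.4). To obtain (3.2), take $\theta_0$ and $\phi_0$ to be the points of (3.3) and (3.4) nearest to the respective ratios. ∎

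**PROOF OF THEOREM 3.2.** Put $\eta=N^{-2\nu/(2\nu+1)}$ and fix $t>0$. By (A1) and Lemma A.2,

$$\limsup\frac{ES(\tilde\lambda_0)}\eta\le\lim\frac{B(t\eta)+U(c^2t\eta)}\eta=\kappa_\nu\sigma^2(c^2t)^{-1/(2\nu)}.$$

Since $t$ is arbitrary, $ES(\tilde\lambda_0)=o(\eta)$. On the other hand, for all $\lambda\le t\eta$,

$$\frac{ES(\lambda)}\eta\ge\frac{U(C^2t\eta)}\eta\to\kappa_\nu\sigma^2(C^2t)^{-1/(2\nu)}>0.$$

So for each $t$ we have $\tilde\lambda_0>t\eta$ once $N$ is large. ∎

**PROOF OF THEOREM 4.1.** Let $0<\epsilon<\gamma$. All but finitely many $c_q$ lie within $\epsilon$ of $\gamma$. Therefore (A1) holds with $\gamma-\epsilon$ and $\gamma+\epsilon$ in place of $c$ and $C$, up to an error $O(1/N)=o(\delta^2)$. Using (A3) and letting $\epsilon\to0$, we find that $Q=V$ satisfies the hypothesis of Lemma A.3 with $d=\gamma^{-1/\nu}$. Then (A4) is (4.1). ∎
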